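# Encrypted Linear Contextual Bandits: Minimax Regret at Nearly Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption lets a server run a contextual bandit on contexts and rewards that it cannot read. Its main cost is the multiplicative depth of the server's computation. For linear rewards in dimension $d$, Garcelon, Perchet and Pirotta obtained regret $O(d\sqrt T\ln T)$ over encrypted data. For $K$ arms and arbitrary contexts fixed in advance, we obtain expected regret $O(\sqrt{dT\ln K\ln(1+T/d)})$, which matches the known lower bound for the unencrypted problem. Our algorithm has depth $\frac12\log_2T+O(\log\log KT)$, and the server never receives a plaintext. The constant $\frac12$ is optimal: a server that computes a distribution over $K\ge3$ arms in depth $D$ suffers regret $\Omega(T2^{-D})$. In fixed dimension, the best regret at depth $D$ is therefore $\sqrt T+T2^{-D}$, up to logarithmic factors.

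## 1 INTRODUCTION

A recommendation service learns from the features and reactions of its users, and both may be confidential. With homomorphic encryption (HE), users can encrypt this information and still let the service add and multiply it. Garcelon et al. (2022) introduced linear contextual bandits in this setting. Their algorithm, HELBA, approximates an optimistic rule by polynomials, and their main theorem bounds its regret by $O(d\sqrt T\ln T)$.

This result leaves two costs undetermined. The first is statistical. When contexts are fixed in advance, unencrypted algorithms achieve $\widetilde O(\sqrt{dT})$. They sort the observations into layers by a recursive, data-dependent rule, and a direct encrypted implementation of this rule has depth growing linearly with $T$.

The second cost is the depth itself, which governs the size of keys and ciphertexts. HELBA evaluates in sequence a matrix inverse, a square root, a chain of $K-1$ maxima and a comparison. Its inverse alone uses about $\log_2T$ levels. This leads to the question we study:

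> *What is the smallest regret achievable over encrypted data, and how much depth does it require?*

**Contributions.** **1)** We give an encrypted algorithm, SHELBA (Shallow HELBA), with expected regret $O(\sqrt{dT\min\{d,\ln K\}\ln(1+T/d)})$ for contexts fixed in advance. This saves a factor $\sqrt d$ over HELBA, up to logarithms. It also removes the iterated logarithms from the best unencrypted bound we know of. **2)** SHELBA has depth $\frac12\log_2T+O(\log\log KT)$. It needs no bootstrapping and, unlike HELBA, no decrypted feedback. For adaptive contexts, it recovers the high-probability guarantee of HELBA at depth $\frac12\log_2(T/d)+O(\log\log KT)$. **3)** For every depth $D$, the algorithm pays an additional regret of $\widetilde O(\sqrt d\,T2^{-D})$, and we prove a lower bound of $\Omega(T2^{-D})$. This determines the depth needed for minimax regret up to an additive $\frac12\log_2d+O(\log\log KT)$.

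**Related work.** Other cryptographic bandit protocols treat problems without contexts (Ciucanu et al., 2022) or divide the computation among several parties (Hannun et al., 2019). We know of no improvement of HELBA's bound over encrypted data, and of no earlier lower bound on regret in terms of depth.

Without encryption, layers are due to Auer (2002) and Chu et al. (2011). Li et al. (2019) proved an upper bound of $\sqrt{dT\ln T\ln K}\,\mathrm{poly}(\ln\ln KT)$. For $K\le2^{d/2}$ and $T$ large enough, they also proved a lower bound of $\Omega(\sqrt{dT\ln K\ln(T/d)})$. Adaptive contexts are harder: for $K\le d$ and $T\ge d^2$, Jin (2026) shows that the optimal regret is $\widetilde\Theta(K^{1/4}\sqrt{dT})$, using an algorithm that is not polynomial-time.

We borrow several ideas. Lykouris et al. (2018) sample layers with geometric probabilities to resist corruption. Quadratic bonuses appear in Jun et al. (2017), Xu and Zeevi (2020), Hung et al. (2021) and Oh and Lee (2026). Bounding an estimation error by a fraction of the gap, one stage at a time, follows Simchi-Levi and Xu (2022). Our inverse is the scaled Newton iteration of Pan and Schreiber (1991). Encrypted comparison of two given numbers was studied by Cheon et al. (2020). Our way of merging it with inversion is inspired by variable-time quantum algorithms (Ambainis, 2012) and phase estimation (Kitaev, 1995). Our selection step extends isolation (Valiant and Vazirani, 1986) and probabilistic polynomials (Aspnes et al., 1994) to inputs that are not exactly Boolean.

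## 2 HOMOMORPHIC ENCRYPTION AND DEPTH

A leveled scheme such as CKKS (Cheon et al., 2017) evaluates arithmetic circuits on encrypted real numbers. The *depth* of a circuit is the largest number of ciphertext–ciphertext multiplications on a path from an input to an output. Additions and multiplications by plaintext constants do not count. The *size* is the number of gates. As in the analysis of Garcelon et al. (2022), we treat these operations as exact, so we describe circuits by their action on plaintexts.

A circuit of depth $D$ computes polynomials of degree at most $2^D$. A product of $n$ numbers, or a univariate polynomial of degree $n$, has depth $\lceil\log_2n\rceil$ and size $O(n)$. A product of two matrices has depth one. So does a product of two complex numbers, stored as pairs of reals.

## 3 CONTEXTUAL BANDITS AT BOUNDED DEPTH

There are $K\ge2$ arms and $T\ge2$ rounds. At round $t$, arm $a$ has context $s_{t,a}\in\mathbb R^d$ and mean reward $\langle s_{t,a},\theta^\star\rangle$. The regret of the actions $(a_t)$ is
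$$R_T=\sum_{t=1}^T\Big(\max_a\langle s_{t,a},\theta^\star\rangle-\langle s_{t,a_t},\theta^\star\rangle\Big).$$
An *algorithm of depth $D$* follows this protocol at each round.

1. The user sends encryptions of $(s_{t,a})_{a\in[K]}$.
2. The server chooses a circuit of depth at most $D$, using only $t$ and its own coins. It applies the circuit to all ciphertexts received so far and returns an encryption of some $u_t\in\mathbb R^K$.
3. The user decrypts $u_t$. If it is a probability vector, the user draws $a_t\sim u_t$. Otherwise the user draws $a_t$ uniformly.
4. The user observes the reward $r_t$ and sends fresh encryptions of $s_{t,a_t}$ and $r_t$.

This is the protocol of Garcelon et al. (2022), with a mixed action allowed in step 2. Step 4 is as in their full algorithm. Depth is counted from the users' ciphertexts, so it includes the maintenance of the server's state.

**Assumption 1.** For known $S,\sigma>0$, we have $\|s_{t,a}\|_2\le1$ and $\|\theta^\star\|_2\le S$, and one of the following holds.

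- **(O) Oblivious contexts.** The contexts are arbitrary but fixed in advance, and $r_t=\langle s_{t,a_t},\theta^\star\rangle+\eta_{t,a_t}$. The vectors $(\eta_{t,a})_a$ are independent across rounds and independent of all coins. Their entries are centered and $\sigma$-subGaussian.
- **(A) Adaptive contexts.** The contexts may depend on the previous rounds. The noise is centered and $\sigma$-subGaussian given everything that precedes it.

The unit bound on contexts is a normalization. Rewards need not be bounded.

## 4 A SHALLOW ALGORITHM FOR ENCRYPTED LINEAR CONTEXTUAL BANDITS

SHELBA takes a confidence level $\delta\in(0,\frac1{10}]$ and an integer $0\le m\le\frac12\log_2T$, which controls its depth. Set
$$\lambda=T4^{-m},\qquad \Gamma=d\ln(1+4^m/d),\qquad \Lambda=\lceil\log_2(KT/\delta)\rceil,\qquad \alpha=\tfrac1{20},$$
$$\beta=20\sqrt{\lambda S^2+\sigma^2\kappa},\qquad \gamma_j=2^{-j}\beta\sqrt{T/\Gamma}\quad(j\ge0).$$
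Here $\kappa=\min\{d,\ln(2K+1)\}$ under (O), and $\kappa=\Gamma+2\ln(2/\delta)$ under (A). Note that $\lambda,\kappa\ge1$, $\Gamma\ge\ln2$ and $\Lambda\ge6$.

> **Algorithm 1: SHELBA (server side).** For $t=1,\dots,T$:
> - Receive the encrypted contexts.
> - Draw a layer $j_t$ (Step ❶). It determines the index (Step ❷).
> - Compare the indexes of all pairs of arms in parallel (Step ❸).
> - Turn the comparisons into a distribution $u_t$ and send it (Step ❹).
> - Add the returned context and reward to the statistics of layer $j_t$.

**Step ❶: Data-Independent Layers**

Under (O), the labels $j_t$ are independent, with $\mathbb P(j_t=j)=p_j:=\frac34\,4^{-j}$ for $j\ge0$. Layer $j$ stores
$$V_j=\lambda I+\sum_{l<t:\,j_l=j}s_{l,a_l}s_{l,a_l}^\top,\qquad g_j=\sum_{l<t:\,j_l=j}s_{l,a_l}r_l .$$
We omit the round $t$ from the notation when it is clear. The labels are plaintext, so these statistics have depth one at all times. Under (A), we take $j_t=0$ and store every observation in both layers $0$ and $1$.

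**Step ❷: An Index Without Square Roots**

Define
$$\hat\mu_j(a)=s_a^\top V_j^{-1}g_j,\qquad w_j(a)=\|s_a\|_{V_j^{-1}},\qquad B_j(a)=\gamma_jw_j(a)^2+\beta^2/\gamma_j\ \ge\ 2\beta w_j(a).$$
With $j=j_t$, the index and its tolerance are
$$\rho(a)=\hat\mu_{j+1}(a)+B_j(a),\qquad \mathrm{tol}(a,b)=\alpha\big[B_j(a)+B_j(b)+B_{j+1}(a)+B_{j+1}(b)\big].$$
The estimate comes from layer $j+1$, while the bonus comes from layer $j$. Under (O), the rewards of a layer thus never influence its own design. We call an arm $a$ *admissible* if
$$\rho(b)-\rho(a)\le\mathrm{tol}(a,b)\quad\text{for all }b\in[K].\tag{1}$$
The regret analysis only requires admissible actions.

**Step ❸: Inversion and Comparison in One Depth Budget**

The condition number of $V_j$ can be of order $4^m$, and scaled Newton iteration then takes about $m$ levels. Comparing two numbers at precision $2^{-m}$ takes another $m$. The next result does both in about $m$ levels. We write $\|\cdot\|_*$ for the nuclear norm.

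**Proposition 2.** *Let $P\ge\max\{m,2\}$ be an integer. There is a circuit $\mathrm{Cmp}$ of depth $m+O(\log P)$ and size $n^3P^{O(1)}$ with the following property. Its inputs are $A,G\in\mathbb R^{n\times n}$, $v\in\mathbb R^n$ and $c\in\mathbb R$, with $0\preceq A\preceq I$, $\|v\|_2\le1$ and $\|G\|_*\le2^P$. For $0\le i\le m$, put*
$$H_i=(A+4^{-i}I)^{-1},\qquad\tau_i=1+v^\top H_iv,\qquad f_i=c+\mathrm{Tr}(H_iG),$$
*and put $f_{-1}=0$. Suppose that*
$$|f_i-f_{i-1}|\le P\,2^{m-i}\tau_i\qquad(0\le i\le m).\tag{2}$$
*Then the output lies in $[0,1]$. If moreover $|f_m|\ge\tau_m$, the output is within $2^{-P}$ of $\mathbf 1\{f_m>0\}$.*

The proof is in App. A. The increment $f_i-f_{i-1}$ costs $i$ levels. By (2), its complex exponential at the relevant frequencies costs only $m-i$ more. Multiplying these exponentials gives exponentials of $f_m$, from which we read its sign. In our application, (2) follows from the confidence intervals of ridge regression with regularization $T4^{-i}$.

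**Step ❹: Selecting an Arm**

A tournament would add order $\log K$ levels. We use random polynomials instead, which must cope with inconclusive comparisons. A *ladder of height $M$* is an array $(x_b^k)_{b\in[K],\,0\le k\le M}$ with entries in $[0,1]$, such that $x_b^k>0$ implies $x_b^{k+1}=1$ for $k<M$. Comparisons with consecutive thresholds have this form.

**Proposition 3.** *Let $2^M\ge2K$. There is a random polynomial map $\mathrm{Sel}$ such that, for each fixed ladder $x$ of height $M$, the vector $\pi=\mathrm{Sel}(x)\in\mathbb R^K$ satisfies the following with probability at least $1-66KM^22^{-M}$:*

1. *$\pi\ge0$ and $\sum_b\pi_b\le1$;*
2. *$\pi_b=0$ whenever $x_b^M=0$;*
3. *$\sum_b\pi_b=1$ if $x_b^0=1$ for some $b$.*

*Every realization has depth $O(\log M)$ and size $KM^{O(1)}$. The absolute values of its coefficients sum to at most $\exp(M^{O(1)})$.*

The proof is in App. B. SHELBA uses $\mathrm{Sel}$ in two stages: first to test whether each arm is beaten, and then to choose an unbeaten arm. App. C specifies the complete circuit.

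## 5 THEORETICAL GUARANTEES

We first bound the resources of SHELBA, then its regret. All implicit constants are universal.

**Proposition 4.** *SHELBA has depth $m+O(\log\Lambda)$ and uses $K^2d^3\Lambda^{O(1)}$ operations per round. Under (O), each $a_t$ is admissible with probability at least $1-\delta/T$.*

**Theorem 5.** *Under (O), SHELBA satisfies*
$$\mathbb E[R_T]\le160\sqrt\Gamma\Big(\sigma\sqrt{T\min\{d,\ln(2K+1)\}}+\frac{ST}{2^m}\Big).$$
*Under (A), with probability at least $1-\delta$,*
$$R_T\le80\sqrt\Gamma\Big(\sigma\sqrt{T\big(\Gamma+2\ln(2/\delta)\big)}+\frac{ST}{2^m}\Big).$$

Take $S=\sigma=1$. With $m=\lfloor\frac12\log_2T\rfloor$, the first bound is of order
$$R^\circ:=\sqrt{dT\min\{d,\ln K\}\ln(1+T/d)}.$$
This matches the lower bound of Li et al. (2019) up to a constant, in the range where that bound applies. With $T\ge d$ and $m=\lfloor\frac12\log_2(T/d)\rfloor$, the second bound is $O(d\sqrt T\ln(T/\delta))$, the rate of HELBA. A term proportional to $T2^{-m}$ is unavoidable.

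**Theorem 6.** *Let $K\ge3$. For every algorithm of depth $D$, there is a noiseless instance satisfying (O) on which*
$$\mathbb E[R_T]\ge\frac{ST}{40\cdot2^D}.$$
*This holds even if the server knows $\theta^\star$ and sees all previous rounds in the clear.*

**Corollary 7.** *Let $S=\sigma=1$ and $K\ge3$. Let $\mathfrak R(D)$ be the minimax expected regret of algorithms of depth $D$ under (O). For a universal constant $C$,*
$$\frac{T}{40\cdot2^D}\ \le\ \mathfrak R(D)\ \le\ CR^\circ+\sqrt d\,\frac{T}{2^D}\ln^C(KT).$$
*The least depth $D^\star$ with $\mathfrak R(D^\star)\le CR^\circ$ satisfies*
$$\tfrac12\log_2(T/d)-O(\log\log KT)\ \le\ D^\star\ \le\ \tfrac12\log_2T+O(\log\log KT).$$

In particular, $D^\star=(\frac12+o(1))\log_2T$ whenever $d$ and $\ln K$ are $T^{o(1)}$. Theorem 5 is proved in App. D, and the last two results in App. E.

## 6 DISCUSSION AND EXTENSIONS

**Computational complexity.** Our savings concern regret and depth. Each round uses more operations than in HELBA, and the constants in $O(\log\Lambda)$ are large. We do not claim a practical speed-up, and we do not analyze the rounding errors of a concrete scheme.

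**What the server sees.** HELBA's server learns the outcome of a data-dependent switching test at every round. Our server receives only fresh ciphertexts, whose number and format do not depend on the data. We make no claim about what a user can infer from $u_t$.

**Scope of the lower bound.** Theorem 6 concerns protocols in which the server makes the decision and the user only samples it. It does not cover users who compare or threshold decrypted scores, as users do in the implementation of HELBA.

## 7 CONCLUSION

For contexts fixed in advance, encryption costs only a constant factor in minimax regret over long horizons. In low dimension, about $\frac12\log_2T$ levels are necessary and sufficient to reach this rate. The depth-dependent terms of our upper and lower bounds still differ by a factor $\sqrt d$ and by logarithms. Closing this gap remains open, as does reaching the adaptive rates of Jin (2026) with small circuits.

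# Appendix

## A MERGING INVERSION AND COMPARISON

### A.1 Three Standard Circuits

We write $\mathbf i$ for the imaginary unit.

**Lemma 8.** *Let $0<\varepsilon\le1/4$ and $U\ge1$.*

1. *If $4^{-i}I\preceq W\preceq3I$, then $W^{-1}$ can be computed within $\varepsilon$ in spectral norm in depth $i+O(\log(i+\log_2(1/\varepsilon)))$, with two matrix products per level.*
2. *For $0<\Delta\le1$, some polynomial of degree $O(U^2\Delta^{-2}\ln(1/\varepsilon))$ maps $[-U,U]$ into $[0,1]$ and is within $\varepsilon$ of $\mathbf 1\{x>0\}$ when $\Delta\le|x|\le U$.*
3. *For $|x|\le U$, the number $e^{\mathbf ix}$ can be computed within $\varepsilon$ in depth $\log_2U+O(\log\log_2(U/\varepsilon))$ and size $O(\log(U/\varepsilon))$.*

*Proof.* (1) Start from $X_0=2I/(3+4^{-i})$, $W_0=WX_0$ and $\varrho_0=(3-4^{-i})/(3+4^{-i})$. Iterate
$$X_{k+1}=\frac{X_k(2I-W_k)}{1-\varrho_k^2/2},\qquad W_{k+1}=\frac{W_k(2I-W_k)}{1-\varrho_k^2/2},\qquad\varrho_{k+1}=\frac{\varrho_k^2}{2-\varrho_k^2}.$$
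The $\varrho_k$ are plaintext. Since $x(2-x)$ maps $[1-\varrho,1+\varrho]$ into $[1-\varrho^2,1]$, induction gives $W_k=WX_k$ and $\|W_k-I\|\le\varrho_k$. Also $1/\varrho_k=\cosh(2^ky)$, where $\tanh(y/2)=2^{-i}/\sqrt3$, so $y\ge2^{-i}$. Hence $\|X_k-W^{-1}\|\le2\cdot4^i\exp(-2^{k-i})$.

(2) Take the probability that a binomial variable with parameters $N$ and $\frac12+\frac x{2U}$ exceeds $N/2$. This is a polynomial of degree at most $N$ in $x$. By Hoeffding's inequality, its error is at most $\exp(-N\Delta^2/(2U^2))$.

(3) Let $p=\lceil\log_2U\rceil$. A Taylor polynomial of degree $O(p+\log(1/\varepsilon))$ approximates $e^{\mathbf ix/2^p}$ within $\varepsilon2^{-p-1}$. After $p$ squarings, the error is at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

### A.2 Proof of Proposition 2

Put $\varepsilon=2^{-20P}$, $N=5P$, $F_i=f_i-f_{i-1}$ and $f=f_m$. We have $1\le\tau_0\le\dots\le\tau_m\le2\cdot4^m$. By (2),
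$$|f|\le\sum_{i=0}^m|F_i|\le4P\,8^m\le2^N.\tag{3}$$

**Increments.** Apply Lemma 8(1) to each $H_i$ with accuracy $\varepsilon2^{-P-1}$. Since $\|G\|_*\le2^P$, this gives $\tilde F_i$ with $|\tilde F_i-F_i|\le\varepsilon$ in depth $i+O(\log P)$.

**Cutoffs.** For each plaintext $h\ge1$, we compute in depth $i+O(\log P)$ a number $\chi_i(h)\in[0,1]$ such that
$$\chi_i(h)\ge1-\varepsilon\ \text{ if }\tau_i\le h,\qquad\chi_i(h)\le\varepsilon\ \text{ if }\tau_i\ge4h.\tag{4}$$
To do so, let $\ell=\tau_i-1$. The Sherman–Morrison formula gives
$$q:=h^{-1}v^\top\big(A+h^{-1}vv^\top+4^{-i}I\big)^{-1}v=\frac{\ell}{h+\ell}.$$
Thus $q\le\frac12$ in the first case of (4), and $q\ge\frac34$ in the second. The matrix being inverted has spectrum in $[4^{-i},3]$, so Lemma 8(1) gives $\tilde q$ within $\frac1{16}$ of $q$. Apply Lemma 8(2) to $\frac58-\tilde q$, with $U=1$ and $\Delta=\frac1{16}$.

**Exponentials.** For $0\le k\le N$, let
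$$x_{i,k}=2^{-k}\chi_i(2^{k+2})\tilde F_i .$$
If $\tau_i\le2^{k+4}$, then (2) gives $|x_{i,k}|\le16P2^{m-i}+\varepsilon$. Otherwise, (3) and (4) give $|x_{i,k}|\le\varepsilon(2^N+1)\le1$. In both cases,
$$|x_{i,k}|\le17P\,2^{m-i}.$$
Lemma 8(3) therefore approximates $e^{\mathbf ix_{i,k}}$ within $\varepsilon$ using $m-i+O(\log P)$ further levels. The total is $m+O(\log P)$ for every $i$.

Let $E_k$ be the product of these $m+1$ approximations. It is within $2(m+1)\varepsilon$ of $\exp(\mathbf i\sum_ix_{i,k})$. If $\tau_m\le2^{k+2}$, all the cutoffs involved are at least $1-\varepsilon$, and so
$$\Big|\sum_ix_{i,k}-2^{-k}f\Big|\le\varepsilon(2^N+m+1).$$
With $\varepsilon'=2^{-10P}$, we conclude that
$$|E_k|\le1+\varepsilon'\ \text{ always},\qquad|E_k-e^{\mathbf i2^{-k}f}|\le\varepsilon'\ \text{ if }\tau_m\le2^{k+2}.\tag{5}$$

**Sign.** Define
$$\psi_k=\sin(2^{-k}f)\prod_{l=k+1}^N\cos(2^{-l}f).$$
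For $f\ne0$, the double-angle formula gives
$$\psi_k=\frac{\sin^2(2^{-k}f)}{2^{N-k}\sin(2^{-N}f)}.$$
Since $|2^{-N}f|\le1$, it follows that
$$\mathrm{sign}(f)\,\psi_k\ge\frac{\sin^2(2^{-k}f)}{2^{-k}|f|}\ge0.\tag{6}$$
With $O(\log P)$ more levels, the circuit computes
$$\Psi=\sum_{k=0}^N\chi_m(2^k)\,\mathrm{Im}(E_k)\prod_{l=k+1}^N\mathrm{Re}(E_l).$$
We compare its $k$th term with $\chi_m(2^k)\psi_k$. If $\tau_m>2^{k+2}$, the cutoff is at most $\varepsilon$, and the difference is at most $3\varepsilon$. Otherwise, the second part of (5) applies to every $l\ge k$, and the difference is at most $2(N+1)\varepsilon'$. Hence
$$\Big|\Psi-\sum_k\chi_m(2^k)\psi_k\Big|\le2(N+1)^2\varepsilon'\le\frac1{100}.$$
In particular, $|\Psi|\le N+2$.

Suppose now that $|f|\ge\tau_m$, and take $k=\lceil\log_2|f|\rceil\in[0,N]$. Then $\chi_m(2^k)\ge1-\varepsilon$ and $2^{-k}|f|\in(\frac12,1]$. By (6),
$$\mathrm{sign}(f)\,\Psi\ge(1-\varepsilon)\sin^2(\tfrac12)-\tfrac1{100}>\tfrac15.$$
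The output is the polynomial of Lemma 8(2) applied to $\Psi$, with $U=N+2$, $\Delta=\frac15$ and accuracy $2^{-P}$. It has degree $O(P^3)$, so it adds $O(\log P)$ levels. The whole circuit uses $P^{O(1)}$ matrix and scalar operations. ∎

## B RANDOMIZED SELECTION (PROOF OF PROPOSITION 3)

Extend the ladder by $x_b^k=0$ for $k<0$ and $x_b^k=1$ for $k>M$. It remains a ladder.

**Construction.** For each offset $o=M,M-1,\dots,0$, in this order, run $11M$ independent trials. There are $N\le22M^2$ trials in total. Trial $n$ draws independent integers $J_b\ge0$ with $\mathbb P(J_b\ge k)=2^{-k}$, and sets
$$y_{n,b}=x_b^{J_b-o},\qquad Y_n=\sum_by_{n,b}.$$
Let
$$\varphi(Y)=(1-Y)^2(1-Y/M)^{2M},\qquad\bar\varphi(Y)=\frac{1-\varphi(Y)}Y.$$
Both are polynomials, since $\varphi(0)=1$. On $[0,M]$ we have $0\le\varphi(Y)\le(1-Y)^2e^{-2Y}\le1$, and hence $\bar\varphi\ge0$. Also $\varphi(1)=0$. Define
$$\pi_b=\sum_{n=1}^Ny_{n,b}\,\bar\varphi(Y_n)\prod_{l<n}\varphi(Y_l).$$
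Summing over $b$ and telescoping gives
$$\sum_b\pi_b=1-\prod_{n=1}^N\varphi(Y_n).\tag{7}$$
Balanced products give the stated depth and size. The sum of the absolute coefficients is submultiplicative, and for $Y_n$ it is at most $K\le2^M$. This gives the coefficient bound.

**Correctness.** Except with probability $NK2^{-M}$, no $J_b$ exceeds $M$. Property 2 then holds.

Let $k_b\ge0$ be the least $k$ with $x_b^k>0$. In a trial with offset $o$,
$$\mathbb P(y_{n,b}>0)=2^{-k_b-o},\qquad\mathbb P(y_{n,b}=1)\ge\tfrac12\,2^{-k_b-o}.$$
Put $\nu_o=2^{-o}\sum_b2^{-k_b}$, and let $o^\star$ be the least $o\ge0$ with $\nu_o\le\frac12$. Since $2^M\ge2K$, we have $o^\star\le M$.

A trial with offset $o\ge o^\star$ has $M$ or more nonzero entries with probability at most $\nu_o^M\le2^{-M}$. Except with probability $N2^{-M}$, all these trials therefore have $Y_n\in[0,M]$. If $o^\star=0$, this proves property 1. Property 3 is then vacuous, because $x_b^0=1$ would give $\nu_0\ge1$.

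If $o^\star\ge1$, then $\nu:=\nu_{o^\star}\in(\frac14,\frac12]$. A trial with offset $o^\star$ has one entry equal to $1$ and all others equal to $0$ with probability at least $\frac\nu2(1-\nu)\ge\frac3{32}$. Except with probability $e^{-M}$, some such trial has $Y_n=1$. Its factor $\varphi(1)=0$ cancels every later term of $\pi$. The remaining terms are nonnegative, and (7) equals $1$. This proves properties 1 and 3.

The three failure probabilities sum to at most $3NK2^{-M}\le66KM^22^{-M}$. ∎

## C THE CIRCUIT OF ONE ROUND (PROOF OF PROPOSITION 4)

### C.1 Concentration

Write $\mu(a)=\langle s_a,\theta^\star\rangle$. Let $\xi_j=g_j-(V_j-\lambda I)\theta^\star$, the sum of context times noise over layer $j$. For $0\le i\le m$, a superscript $(i)$ means that the ridge term $\lambda I$ of each $V_j$ is replaced by $T4^{-i}I$, with $\beta$ and $\gamma_j$ unchanged. The quantities of Section 4 correspond to $i=m$.

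Set $\zeta_j^{(i)}(a)=s_a^\top(V_j^{(i)})^{-1}\xi_j$. Bounding the ridge bias by Cauchy–Schwarz gives
$$|\hat\mu_j^{(i)}(a)-\mu(a)|\le|\zeta_j^{(i)}(a)|+2^{m-i}\sqrt\lambda\,S\,w_j^{(i)}(a).\tag{8}$$

We use two results of Abbasi-Yadkori et al. (2011, Lemmas 10 and 11, and Theorem 1). Consider at most $T$ vectors $x_l$ of norm at most one, and let $W_l=\lambda I+\sum_{k<l}x_kx_k^\top$. Since $\lambda\ge1$,
$$\sum_l\|x_l\|_{W_l^{-1}}^2\le2\Gamma.\tag{9}$$
If the $x_l$ are predictable and the $\eta_l$ are conditionally centered and $\sigma$-subGaussian, then with probability at least $1-\delta/2$,
$$\Big\|\sum_{k<l}x_k\eta_k\Big\|_{W_l^{-1}}^2\le\sigma^2\big(\Gamma+2\ln(2/\delta)\big)\quad\text{for all }l.\tag{10}$$
Under (A), let $\mathcal E$ be the event (10) for the played contexts.

**Lemma 9.** *Assume (O) and fix $j$. Condition on all coins of the server and users, and on the noise vectors of the rounds with labels greater than $j$. Then the contexts played in layer $j$ are fixed. Their noises are independent, centered and $\sigma$-subGaussian. In particular, $\zeta_j^{(i)}(a)$ is conditionally $\sigma w_j^{(i)}(a)$-subGaussian, and $\mathbb E\|\xi_j\|_{V_j^{-1}}^2\le\sigma^2d$.*

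*Proof.* The coins fix the labels. In a round with label $k$, the circuit defined below reads only the current contexts, $V_k$, $V_{k+1}$ and $g_{k+1}$. By induction on time, the conditioning therefore fixes the action of every round with label $k\ge j$. The noise vectors of layer $j$ are independent of the conditioning. The last two claims follow from
$$\sum_l\big(s_a^\top(V_j^{(i)})^{-1}s_{l,a_l}\big)^2\le w_j^{(i)}(a)^2,\qquad\sum_l\|s_{l,a_l}\|_{V_j^{-1}}^2\le d,$$
where $l$ runs over the past rounds of layer $j$. ∎

Call round $t$ *regular* if, with $j=j_t$,
$$\|\xi_{j+1}\|_2\le T\beta\sqrt\Lambda\qquad\text{and}\qquad|\zeta_{j+1}^{(i)}(a)|\le\beta\sqrt\Lambda\,w_{j+1}^{(i)}(a)\quad\text{for all }a,i.$$

Under (O), apply Lemma 9 and $\beta\ge20\sigma$ to the $K(m+1)$ variables $\zeta_{j+1}^{(i)}(a)$ and to the individual noises of layer $j+1$. A union bound gives
$$\mathbb P(\text{round }t\text{ is not regular})\le4KTe^{-200\Lambda}\le\frac{\delta}{2T}.\tag{11}$$
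Under (A), every round is regular on $\mathcal E$. Indeed, $\|\xi_1\|_{V_1^{-1}}\le\alpha\beta$ on this event, while $V_1^{(i)}\succeq V_1$ and $V_1\preceq2TI$.

### C.2 Comparing Two Arms

Set $M=10\Lambda$, $Q=(M+1)^2$ and $P=\Lambda^{C_1}$, where $C_1$ is a sufficiently large universal integer. Fix a round with label $j$, two arms $a,b$, and an integer $0\le q<Q$. Put $A_j=(V_j-\lambda I)/T$ and $c_0=6\alpha\beta^2/\gamma_j$. We call $\mathrm{Cmp}$ in dimension $4d$ on
$$A=A_j\oplus A_j\oplus A_{j+1}\oplus A_{j+1},\qquad v=\frac{2^{-j}}{\sqrt{6\Gamma}}\Big(s_a,s_b,\frac{s_a}{\sqrt2},\frac{s_b}{\sqrt2}\Big),\qquad c=-(2q+1),$$
$$G=\frac{2Q}{c_0T}\Big[(-\gamma_js_as_a^\top)\oplus(\gamma_js_bs_b^\top)\oplus(-g_{j+1}s_a^\top)\oplus(g_{j+1}s_b^\top)\Big]-(2q+1)vv^\top.$$
These inputs have depth at most two. Direct substitution gives
$$\tau_i=\frac{\mathrm{tol}^{(i)}(a,b)}{c_0},\qquad f_i=\frac{2Q}{c_0}\big(\rho^{(i)}(b)-\rho^{(i)}(a)\big)-(2q+1)\tau_i.\tag{12}$$

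We check the hypotheses of Proposition 2 in a regular round. First, $0\preceq A\preceq I$ and $\|v\|_2^2\le1/(2\Gamma)<1$. Next, $\|g_{j+1}\|_2\le T(S+\beta\sqrt\Lambda)$ and $S\le\beta$, so $\|G\|_*=O(Q\sqrt{T\Lambda})\le2^P$.

To verify (2), combine (8), regularity and $B\ge2\beta w$ to get
$$|\hat\mu_{j+1}^{(i)}(a)-\mu(a)|\le\sqrt\Lambda\,2^{m-i}B_{j+1}^{(i)}(a).$$
The bonuses increase with $i$. For $i\ge1$, it follows that
$$|\hat\mu_{j+1}^{(i)}(a)-\hat\mu_{j+1}^{(i-1)}(a)|\le3\sqrt\Lambda\,2^{m-i}B_{j+1}^{(i)}(a).$$
This also holds for $i=0$, if quantities with superscript $(-1)$ are set to zero. Indeed, $V_{j+1}^{(0)}\preceq2TI$ gives $|\mu(a)|\le S\sqrt{2T}\,w_{j+1}^{(0)}(a)\le2^mB_{j+1}^{(0)}(a)$. The same bounds hold for $b$. The $i$th increments of $B_j$ and $\tau$ are at most $B_j^{(i)}$ and $\tau_i$. Therefore
$$|f_i-f_{i-1}|\le\big(6Q\alpha^{-1}\sqrt\Lambda\,2^{m-i}+2Q\big)\tau_i\le P2^{m-i}\tau_i.$$

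Let $\tilde c_{ab}(q)\in[0,1]$ be the output, and put $z_{ab}=(\rho(b)-\rho(a))/\mathrm{tol}(a,b)$. By (12), $f_m/\tau_m=2Qz_{ab}-(2q+1)$. So $\tilde c_{ab}(q)$ is within $2^{-P}$ of
$$c_{ab}(q):=\begin{cases}1&\text{if }z_{ab}\ge(q+1)/Q,\\0&\text{if }z_{ab}\le q/Q,\\\tilde c_{ab}(q)&\text{otherwise.}\end{cases}$$

### C.3 Putting the Pieces Together

We continue to consider a regular round. We first describe the selection on the idealized inputs $c_{ab}(q)$. All calls to $\mathrm{Sel}$ use fresh, independent coins. Let $\bar z_a=\max_bz_{ab}$.

For each $a$ and $0\le k\le M$, the array
$$x_b^l=c_{ab}\big(k(M+1)+M-l\big),\qquad0\le l\le M,$$
is a ladder. Let $o_a^k$ be the sum of the coordinates of $\mathrm{Sel}(x)$. When this call succeeds, $o_a^k\in[0,1]$ and
$$o_a^k=0\ \text{ if }\bar z_a\le\frac k{M+1},\qquad o_a^k=1\ \text{ if }\bar z_a\ge\frac{k+1}{M+1}.$$
If all these calls succeed, $(1-o_a^k)_{a,k}$ is again a ladder. Let $\pi$ be its image under a final call to $\mathrm{Sel}$.

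A maximizer of $\rho$ has $\bar z_a=0$, and so $1-o_a^0=1$. An inadmissible arm has $\bar z_a>1$, and so $1-o_a^M=0$. If the final call also succeeds, $\pi$ is thus a probability vector supported on admissible arms. The probability that any call fails is at most
$$\big(K(M+1)+1\big)\,66KM^22^{-M}\le\frac{\delta}{4T}.$$

The actual circuit applies the same polynomial map to the $\tilde c_{ab}(q)$ and obtains $\tilde\pi$. This map has degree $M^{O(1)}$ and absolute coefficient sum $\exp(M^{O(1)})$. It is therefore $\exp(M^{O(1)})$-Lipschitz on the unit cube in the maximum norm, and this constant does not depend on $P$. Put $\delta'=\delta/(8T)$. For $C_1$ large enough, $\|\tilde\pi-\pi\|_\infty\le\delta'/(2K)$. The server sends
$$u_a=(1-\delta')\Big(\tilde\pi_a+\frac{1-\sum_b\tilde\pi_b}K\Big)+\frac{\delta'}K.$$
When all calls succeed, the expression in large parentheses is within $\delta'/K$ of $\pi_a$. Then $u$ is a probability vector, and it gives mass at most $2\delta'$ to inadmissible arms. Under both (O) and (A), we obtain
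$$\mathbb P(\text{round }t\text{ is regular and }a_t\text{ is inadmissible})\le\frac\delta{2T}.\tag{13}$$

Together with (11), this proves the admissibility claim. The $K^2Q$ comparisons run in parallel and are followed by two stages of $\mathrm{Sel}$. The depth is $m+O(\log P+\log M)=m+O(\log\Lambda)$, and the size is $K^2d^3\Lambda^{O(1)}$. ∎

## D REGRET OF SHELBA (PROOF OF THEOREM 5)

Write $\Delta(a)=\max_b\mu(b)-\mu(a)$ and $\mathcal B=\beta\sqrt{T\Gamma}$. Then
$$\gamma_0\Gamma=\frac{T\beta^2}{\gamma_0}=\mathcal B\le20\sqrt\Gamma\Big(\sigma\sqrt{\kappa T}+\frac{ST}{2^m}\Big).$$
It suffices to prove the bound $8\mathcal B$ under (O) and the bound $4\mathcal B$ under (A).

### D.1 Oblivious Contexts

**Lemma 10.** *At each round and for each $j$, let $Z_j=\max_a\big(|\zeta_j^{(m)}(a)|-\frac\alpha2\gamma_jw_j(a)^2\big)_+$. Then*
$$|\hat\mu_j(a)-\mu(a)|\le\alpha B_j(a)+Z_j\ \text{ for all }a,\qquad\mathbb E[Z_j]\le\alpha\beta^2/\gamma_j.$$

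*Proof.* The first claim follows from (8) and $\sqrt\lambda Sw_j\le\alpha\beta w_j\le\frac\alpha2B_j$.

For the second, let $x=\alpha\gamma_j/\sigma^2$. By Lemma 9, for each arm and each sign,
$$\mathbb E\exp\Big(x\big(\pm\zeta_j^{(m)}(a)-\tfrac\alpha2\gamma_jw_j(a)^2\big)\Big)\le1.$$
Hence $\mathbb E[e^{xZ_j}]\le2K+1$, and Jensen's inequality gives $\mathbb E[Z_j]\le\sigma^2\ln(2K+1)/(\alpha\gamma_j)$.

Cauchy–Schwarz also gives $Z_j\le\|\xi_j\|_{V_j^{-1}}^2/(2\alpha\gamma_j)$, whose mean is at most $\sigma^2d/(2\alpha\gamma_j)$. Thus $\mathbb E[Z_j]\le\sigma^2\kappa/(\alpha\gamma_j)\le\alpha\beta^2/\gamma_j$. ∎

**One round.** Let $j=j_t$, and suppose that $a=a_t$ is admissible. By (1) and Lemma 10, every arm $b$ satisfies
$$\Delta(a)-\Delta(b)+(1-\alpha)B_j(b)\le(1+\alpha)B_j(a)+2\alpha\big(B_{j+1}(a)+B_{j+1}(b)\big)+2Z_{j+1}.\tag{14}$$
For every $k\ge0$, define
$$e_k=\max_b\{B_k(b)-2\Delta(b)\}\ \in\ [0,\ \gamma_0+\beta^2/\gamma_k].$$
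Substitute $B_{j+1}\le2\Delta+e_{j+1}$ in (14), use $1+4\alpha\le2(1-\alpha)$, and maximize over $b$. This gives
$$\tfrac45\Delta(a_t)+\tfrac{19}{20}e_{j_t}\le\tfrac{21}{20}B_{j_t}(a_t)+\tfrac15e_{j_t+1}+2Z_{j_t+1}.\tag{15}$$
If $a_t$ is inadmissible, (15) still holds after adding $2S+\gamma_0$ to the right side. This is because $\Delta\le2S$ and $B_j\ge\beta^2/\gamma_j$.

**Cancellation across layers.** The sequences $(e_k)$ and $(Z_k)$ are determined before $j_t$ is drawn. Since $p_k=4p_{k+1}$,
$$\mathbb E[e_{j_t+1}]=4\sum_{k\ge1}p_k\,\mathbb E[e_k]\le4\,\mathbb E[e_{j_t}].$$
These expectations are finite, since $\mathbb E[2^{j_t}]=\frac32$. As $\frac45\le\frac{19}{20}$, both $e$-terms can be dropped from (15) after taking expectations.

**Summation.** Applying (9) to each layer gives
$$\sum_t\mathbb E[B_{j_t}(a_t)]\le2\Gamma\sum_{j\ge0}\gamma_j+\frac32\,\frac{T\beta^2}{\gamma_0}=\frac{11}2\mathcal B.$$
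By Lemma 10, $\sum_t\mathbb E[Z_{j_t+1}]\le3\alpha\mathcal B$. By Proposition 4, the inadmissible rounds contribute at most $\delta(2S+\gamma_0)\le0.16\,\mathcal B$. Here we used $2S\le\mathcal B/10$ and $\gamma_0\le\mathcal B/\ln2$. Altogether,
$$\mathbb E[R_T]\le\tfrac54\big(\tfrac{21}{20}\cdot\tfrac{11}2+0.3+0.16\big)\mathcal B\le8\mathcal B.$$

### D.2 Adaptive Contexts

By (10) and (13), with probability at least $1-\delta$, the event $\mathcal E$ holds and every action is admissible. On $\mathcal E$, (8) gives
$$|\hat\mu_1(a)-\mu(a)|\le(\sqrt\lambda S+\sigma\sqrt\kappa)\,w_1(a)\le2\alpha\beta w_1(a)\le\alpha B_1(a).$$
So (14) holds with $j=0$ and without the term $2Z_1$. Since $V_0=V_1$, we have $B_1\le2B_0$. Taking $b$ optimal in (14) yields $\Delta(a_t)\le(1+5\alpha)B_0(a_t)$. By (9),
$$R_T\le\tfrac54\big(2\gamma_0\Gamma+T\beta^2/\gamma_0\big)\le4\mathcal B.\qquad∎$$

## E THE DEPTH LOWER BOUND

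### E.1 Proof of Theorem 6

We use Bernstein's inequality: a real trigonometric polynomial $h$ of degree at most $n$ satisfies $\|h'\|_\infty\le n\|h\|_\infty$.

Let $n=2^D$ and $\omega_0=1/(4n)$. Fix a unit vector $\mathbf e$ and take $\theta^\star=S\mathbf e$. At each round, draw an independent angle $\omega$. With probability $\frac12$ it is uniform on the circle, and with probability $\frac14$ each it equals $\omega_0$ or $-\omega_0$. The contexts are
$$s_1=\sin(\omega)\,\mathbf e,\qquad s_2=0,\qquad s_3=\dots=s_K=-\mathbf e.$$
If $u_t$ is not a probability vector, the user's uniform draw has expected gap at least $S/3$.

Condition on the past and on the server's coins. The first coordinate of $u_t$ is then a trigonometric polynomial $f(\omega)$ of degree at most $n$. Let $H=\|f-\frac12\|_\infty$.

*Case $H\ge1$.* By Bernstein's inequality, $|f-\frac12|>H/2\ge\frac12$ on an open arc of length $1/n$ centered at a maximizer. On this arc, $u_t$ is not a probability vector. The expected regret of the round is at least
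$$\frac12\cdot\frac1{2\pi n}\cdot\frac S3\ge\frac S{40n}.$$

*Case $H<1$.* Bernstein's inequality gives $f(\omega_0)-f(-\omega_0)\le\frac12$. If $u_t$ fails to be a probability vector at $\omega_0$ or at $-\omega_0$, the expected regret is at least $S/12$. Otherwise, missing arm 1 at $\omega_0$ and playing it at $-\omega_0$ each cost at least $S\sin\omega_0$. The expected regret is then at least
$$\frac{S\sin\omega_0}4\big(1-f(\omega_0)+f(-\omega_0)\big)\ge\frac{S\sin\omega_0}8\ge\frac S{40n}.$$

Summing over rounds gives $ST/(40n)$. The angles are independent of all coins, so some fixed sequence of angles has at least this expected regret. ∎

### E.2 Proof of Corollary 7

The lower bound on $\mathfrak R(D)$ is Theorem 6. For the upper bound, take $\delta=\frac1{10}$. Let $D_0=O(\log\log KT)$ be an integer such that SHELBA has depth at most $m+D_0$.

If $D<D_0$, the trivial bound $R_T\le2T$ suffices. Otherwise, run SHELBA with $m=\min\{D-D_0,\lfloor\frac12\log_2T\rfloor\}$. Then $T2^{-m}\le2\sqrt T+T2^{D_0-D}$ and $\Gamma\le d\ln(1+T/d)$, so Theorem 5 gives the claim.

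For $D=\lfloor\frac12\log_2T\rfloor+D_0$, we have $T2^{-m}\le2\sqrt T$, and the regret is at most $CR^\circ$. Conversely, if $\mathfrak R(D)\le CR^\circ$, Theorem 6 gives $2^D\ge T/(40CR^\circ)$. Taking logarithms yields the lower bound on $D^\star$. ∎
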